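# The message complexity of network utility maximization with free load sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the event-triggered algorithm of Wan and Lemmon, a link measures its own load for free and only broadcasts are counted. This paper asks how few broadcasts any protocol with such measurements needs to solve the network utility maximization problem. We fix a connected network with $N$ flows whose utilities are private, with bounded slope and with curvature bounded above and below. Load readings are exact, the agents share a clock, and every packet is heard by all. The answer is governed by the least number $\rho$ of links that together carry every flow. If $\rho=1$, as in a data gathering tree, one packet of $2N\log(1/\epsilon)$ bits and $\epsilon^{-2}$ clock ticks achieve any small error $\epsilon$. If $\rho\ge2$, then with the same packets and clock $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ packets are necessary and sufficient, in the worst case over utilities and capacities. Moreover, for fixed $K$, the optimal error of $K$ packets of $b$ bits is then $\Theta(b^{-\lfloor (K-1)/(\rho-1)\rfloor})$, provided the number of ticks lies between a constant times $b^3$ and $2^b$. The lower bounds hold for arbitrary randomized triggers, and a periodic schedule attains them. Their proof includes a bound for number-on-forehead pointer jumping that loses only a polynomial factor in the number of players.

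## 1. INTRODUCTION

Rate allocation in a sensor network can be posed as a network utility maximization (NUM) problem [1] [2]. Dual decomposition [3] solves it by exchanging prices at every iteration, which is costly when the radio dominates the energy budget. Wan and Lemmon [1] let each link watch its load continuously and broadcast only when an error crosses a threshold. They proved convergence and observed large savings in simulations on trees. Event triggers have since been designed for other distributed optimization problems [4] [5].

These results do not say how far the savings can go. An event-triggered protocol has three sources of information that a count of payload bits misses. A link learns about its users from their traffic. The time of a broadcast is informative [6], and so is the silence of the other agents. Lower bounds on bits [7] [8] assume that all information travels in messages, while the round lower bounds of [9] restrict the algorithm and let the dimension grow. The closest results are for two parties. Brânzei and Nisan [10] showed that locating the crossing of two private monotone sequences of length $n$ takes $\Omega(\log n/\log b)$ messages of $b$ bits, for $\log n\le b\le n$. Assadi, Karpov and Zhang [11] proved a related tradeoff for linear programming in the plane. Load sensing can defeat a reduction to two parties, because there are networks in which every two users are observed by a common link.

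This paper determines the order of the optimal tradeoff between packets and accuracy for every fixed routing matrix that no single link covers, in the model of section 2. Let $\rho$ be the least number of links that carry all flows. When $\rho\ge2$ and the number of packets is fixed, each gain in accuracy by a factor of order $b$ costs exactly $\rho-1$ packets of $b$ bits in the worst case. This holds whatever the triggering rule, as long as a time stamp is no longer than a packet. When $\rho=1$ and the clock is fine enough, the error after a single packet is exponentially small in $b$. The trees simulated in [1] belong to this exceptional class.

The lower bounds come from pointer jumping in the number-on-forehead model. Viola and Wigderson [12] proved a bound for this game that is tight for a fixed number of players, and nontrivial for up to $(\log n)^{1/2-\delta}$ players on a tree with $n$ leaves. Our application needs more players than that. We prove an $\Omega(n^{1/(r-1)}/r^2)$ bound for $r$ players, which is nontrivial up to $r=(1/2-\delta)\log n/\log\log n$.

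Section 2 sets up the model. Section 3 treats $\rho=1$, and section 4 gives an algorithm for $\rho\ge2$. Section 5 states the matching lower bounds. Examples are in section 6 and closing remarks in section 7. The proofs are collected in the appendix.

## 2. PROBLEM FORMULATION AND COMMUNICATION MODEL

### 2.1 Rate allocation

There are $N\ge2$ users and $M$ links, with routing matrix $A\in\{0,1\}^{M\times N}$. Link $j$ carries the set of users $\mathcal S_j$, and user $i$ uses the set of links $\mathcal L_i$. We assume that the bipartite graph of users and links is connected, since separate components give separate problems. For capacities $c>0$, the problem is

$$\begin{array}{rl}\text{maximize:}&U(x)=\sum_{i=1}^N U_i(x_i)\\ \text{subject to:}&Ax\le c,\quad 0\le x\le 1\end{array}\tag{1}$$

This is the data gathering problem of [1] with constant capacities and a normalized peak rate. Each utility belongs to the class $\mathcal U$ of $C^2$ functions on $[0,1]$ with

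$$0<U_i'\le Q,\qquad \alpha\le -U_i''\le\gamma\tag{2}$$

where $0<\alpha<\min\{\gamma,Q\}$. The unique solution is denoted by $x^*$.

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Constants, including those in asymptotic notation, may depend on $A,\alpha,\gamma,Q$.

### 2.2 Protocols

The agents are the users and the links. A sensor node in [1] runs one thread of each kind. We treat these as separate agents, so a value passed between them is charged as a packet. All agents know $A,c,\alpha,\gamma,Q$, and they share a clock and a random string. Only user $i$ knows $U_i$.

Time consists of $T$ slots. In each slot every user chooses a rate in $[0,1]$, and every link reads its load $\sum_{i\in\mathcal S_j}x_i$ exactly. Then each agent may broadcast one packet of at most $b$ bits. Everyone hears the packet and knows its sender and its slot. After the last slot, user $i$ outputs a rate $\hat x_i$. Each decision may be an arbitrary function of what the agent has seen.

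A *$(K,b,T)$-protocol* sends at most $K$ packets in total. It has *error* $\epsilon$ if, for every choice of utilities in $\mathcal U$, we have $\|\hat x-x^*\|_\infty\le\epsilon$ with probability at least $2/3$. We write $\epsilon^*(K,b,T)$ for the infimum of achievable errors, in the worst case over $c$. The user and link updates of [1] form such a protocol once they are run on a digital clock, with finite packets and a packet budget.

### 2.3 The cover number

Our bounds are stated in terms of

$$\rho=\min\Big\{|J|:\ J\subseteq[M],\ \bigcup_{j\in J}\mathcal S_j=[N]\Big\}\tag{3}$$

For $\rho\ge2$ and $k\ge1$ we also define

$$e_k=\left\lfloor\frac{k-1}{\rho-1}\right\rfloor\tag{4}$$

## 3. NETWORKS COVERED BY ONE LINK

In a data gathering tree the sets $\mathcal S_j$ are *laminar*, meaning that any two are nested or disjoint. Greedy allocation by marginal utility is known to be optimal under such constraints [13]. With free load sensing this classical procedure needs no payload, because the time of a broadcast conveys the price. Let

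$$D_i(\lambda)=\arg\max_{x\in[0,1]}\{U_i(x)-\lambda x\}$$

ALGORITHM 3.1. **Descending Price Algorithm**

1. **Initialization:** *Set $\lambda_\tau=Q(T-\tau)/(T-1)$ for $\tau\in[T]$, and $\eta=Q/(\alpha(T-1))$.*
2. **User Update:** *In slot $\tau$, user $i$ transmits at rate $D_i(\lambda_\tau)$. Once it hears from a link in $\mathcal L_i$, it keeps its current rate. It outputs its last rate.*
3. **Link Update:** *Link $j$ sends an empty packet in the first slot in which its load exceeds $c_j-|\mathcal S_j|\eta$.*

THEOREM 3.1. *Suppose the sets $\mathcal S_j$ are laminar and $T\ge2$. Under algorithm 3.1 each link broadcasts at most once, no capacity is ever exceeded, and*

$$\|\hat x-x^*\|_2\le\frac Q\alpha\sqrt{\frac{2N}{T-1}}$$

A user can also reveal a value of its marginal utility through its traffic. We say that user $i$ *displays* a point $z$ if, for one slot, it transmits at rate $c_0U_i'(z)/Q$ while all other users are idle. Here $c_0=\min\{1,c_1,\dots,c_M\}$, so these rates are feasible. Every link in $\mathcal L_i$ then learns $U_i'(z)$. This extends the constant packet count to all networks with $\rho=1$.

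THEOREM 3.2. *If $\rho=1$, then $\epsilon^*(1,b,T)=O(2^{-b/N}+1/T)$.*

## 4. TABLE EXCHANGE ALGORITHM

Now let $\rho\ge2$. Choose $\rho$ links that cover all users, and assign each user to one of these links on its route. The chosen links speak in cyclic order. Each publishes a coarse table of its users' marginal utilities on a window known to contain the optimum, and the windows shrink as tables accumulate. Testing many points per round is a familiar way to save rounds [14]. Here the curvature bound lets each table entry cost one bit. A speaker also needs no table for its own users, which is why $\rho-1$ appears rather than $\rho$.

Fix an integer $n\ge2$, and set $m=\lceil2\sqrt N\gamma/\alpha\rceil$ and $\eta_e=n^{-e-1}/m$. A *table of level $e$* for user $i$ consists of an interval $I_i$ with endpoints in $n^{-e}\mathbb Z$, together with the integers

$$\big\lfloor U_i'(z)/(\gamma\eta_e)\big\rfloor,\qquad z\in I_i\cap\eta_e\mathbb Z\tag{5}$$

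ALGORITHM 4.1. **Table Exchange Algorithm**

1. **Initialization:** *Set $I_i=[0,1]$ for all $i$. For $k=1,\dots,K$, the next link in the cycle is the speaker and performs steps 2–4 with $e=e_k$.*
2. **Sensing:** *The speaker's users take turns displaying the points of $I_i\cap\eta_e\mathbb Z$.*
3. **Window Update:** *If $e\ge1$, compute the estimate $\tilde x$ of lemma 8.1 from these readings and the previous $\rho-1$ packets. Round $[\tilde x_i-n^{-e},\tilde x_i+n^{-e}]$ outward to the grid $n^{-e}\mathbb Z$, and replace $I_i$ by its intersection with the result. Do this for the speaker's users if $k<K$, and for all users if $k=K$.*
4. **Broadcast:** *If $k<K$, send tables of level $e$ for the speaker's users. If $k=K$, send the left endpoints of all windows, which the users output.*

THEOREM 4.1. *Let $\rho\ge2$. There is a constant $C$ such that the following holds for all $c>0$, $K\ge1$, $b\ge C$ and $T\ge CKb^3$. For a suitable $n$, algorithm 4.1 is a deterministic $(K,b,T)$-protocol with a periodic broadcast schedule. Its output is feasible and satisfies*

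$$\|\hat x-x^*\|_\infty\le3\,(C/b)^{e_K}$$

## 5. LOWER BOUNDS FOR EVENT-TRIGGERED PROTOCOLS

Algorithm 4.1 makes no use of timing or silence. Our main theorem limits what these could add. Let

$$\beta=b+1+\lceil\log T\rceil$$

This many bits describe a payload together with its slot, or the absence of a packet.

THEOREM 5.1. *Let $\rho\ge2$. There are capacities $c$ and a constant $C$ such that, for all $K,b,T\ge1$, the error $\epsilon$ of every $(K,b,T)$-protocol satisfies both*

$$\epsilon\ge C^{-K^2}\beta^{-e_K}\tag{6}$$

*and*

$$\epsilon\ge(CK^3\beta)^{-NK}\tag{7}$$

Equation 6 has the exact exponent, and equation 7 remains effective when $K$ grows.

COROLLARY 5.2.

1. *Let $\rho\ge2$ and fix $K\ge1$. If $b\to\infty$ and $CKb^3\le T\le2^b$, with $C$ as in theorem 4.1, then*
$$\epsilon^*(K,b,T)=\Theta\big(b^{-\lfloor(K-1)/(\rho-1)\rfloor}\big)$$
*where the constants may also depend on $K$.*
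2. *Let $\epsilon\to0$ with $b\ge2N\log(1/\epsilon)$ and $T\ge\epsilon^{-2}$. Suppose $b$ and $\log T$ are at most a fixed power of $\log(1/\epsilon)$. If $\rho=1$, one packet achieves error $\epsilon$. If $\rho\ge2$, the least number of packets that achieves error $\epsilon$, in the worst case over $c$, is*
$$\Theta\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$

Proof. Part 1 combines theorem 4.1 with equation 6, since $\beta\le2b+1$. The upper bounds in part 2 follow from theorems 3.2 and 4.1. For the lower bound put $L=\log(1/\epsilon)$. If $K\le L$, equation 7 gives $NK\log(CL^3\beta)\ge L$, and $\log\beta=O(\log L)$. □

Theorem 5.1 rests on the following *tree pointer jumping* game. There are $r$ independent, uniformly random functions

$$X_d:[B]^{d-1}\to[B]\quad(d<r),\qquad X_r:[B]^{r-1}\to[q]$$

They define a path by $v_0=\emptyset$ and $v_d=(v_{d-1},X_d(v_{d-1}))$. Player $d$ sees every function except $X_d$. Players $1,\dots,r-1$ speak once each, in that order, and player $d$ announces $\ell_d$ bits to everyone. Player $r$ then guesses $X_r(v_{r-1})$.

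THEOREM 5.3. *Suppose $\ell_1+\dots+\ell_{r-1}\le\ell$. For every integer $t\ge1$, the probability of a correct guess is at most*

$$\log\Big(1+\frac1q\Big)+\frac{r\ell}t+\frac{2rt}B\tag{8}$$

*In particular, for $q=2$, success with probability $2/3$ requires $\ell>B/(1250r^2)$.*

To apply this theorem we build utilities for which the optimum spells out the path, one pointer at each scale. Every user contributes to every pointer. Any $\rho-1$ agents together fail to observe some user, and that user's contribution can serve as the function on their common forehead.

## 6. EXAMPLES

The table lists four families of networks. Its last column gives the worst-case error when $K$ is fixed and $T=2^b$.

| Network | $\rho$ | $\epsilon^*(K,b,T)$ |
|---|---|---|
| Tree whose top link carries every flow | $1$ | $O(2^{-b/N})$ |
| Two links carrying users $\{1,2\}$ and $\{2,3\}$ | $2$ | $\Theta(b^{-(K-1)})$ |
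| $N\ge3$ links, link $j$ carrying every user except $j$ | $2$ | $\Theta(b^{-(K-1)})$ |
| Chain of $N\ge3$ users with links $\{i,i+1\}$ | $\lceil N/2\rceil$ | $\Theta(b^{-e_K})$ |

The second row shows that one pair of crossing links is enough to lose the behavior of trees. In the third row each link can learn all utilities but one, and the exponent is still no better than in the second.

The proofs also show what sensing is worth. Suppose links cannot read their loads. Then the users can be the speakers in algorithm 4.1, and any $N-1$ agents miss some utility. Theorems 4.1 and 5.1 then hold with the same proofs and with $N$ in place of $\rho$. For $\rho\ge2$, sensing therefore lowers the cost of each factor of $b$ from $N-1$ packets to $\rho-1$.

Finally, suppose packets reach only neighbors in the graph of users and links, as in [1]. The lower bounds remain valid, and algorithm 3.1 is unchanged. Each packet of the other protocols can be flooded with at most $N+M$ transmissions. Part 2 of corollary 5.2 thus still holds, with $O(1)$ packets in place of one.

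## 7. CONCLUSION

With exact load sensing and a shared clock, the worst-case number of packets needed for rate allocation on a fixed network depends on how many links it takes to observe every flow. If one link suffices, a bounded number of packets of logarithmic length reaches any accuracy. Otherwise the number is unbounded, and in the regimes of corollary 5.2 no trigger improves on the order attained by a periodic schedule.

The lower bounds concern worst-case capacities and the full class $\mathcal U$. They do not apply to a known parametric family, such as the weighted logarithms simulated in [1], where users can simply send their parameters. We have not determined the leading constant in part 2 of corollary 5.2, or the effect of noisy load readings.

## 8. APPENDIX

### 8.1 Proof of Theorem 3.1

The function $D_i$ is nonincreasing and $1/\alpha$-Lipschitz, and $D_i(Q)=0$. So the rates start at zero and rise by at most $\eta$ per slot. A link that has not yet broadcast has room for one more rise, and a link that has broadcast has frozen all its users. Hence the rates are always feasible.

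Let $\xi_j$ be the value of $\lambda_\tau$ when link $j$ broadcasts, or $0$ if it never does. Then $\hat x_i=D_i(\pi_i)$ with $\pi_i=\max_{j\in\mathcal L_i}\xi_j$. Partially order the links by inclusion of the sets $\mathcal S_j$, ordering equal sets by index. Put

$$p_j=\max_{l\succeq j}\xi_l-\max_{l\succ j}\xi_l\ge0$$

where an empty maximum is zero. Each $\mathcal L_i$ is an upward closed chain, so $\sum_{j\in\mathcal L_i}p_j=\pi_i$. If $p_j>0$, then link $j$ has broadcast, and its final load exceeds $c_j-|\mathcal S_j|\eta$. By the definition of $D_i$,

$$U(x^*)-U(\hat x)\le\pi^T(x^*-\hat x)\le p^T(c-A\hat x)\le\eta\sum_jp_j|\mathcal S_j|=\eta\sum_i\pi_i\le\eta NQ$$

Since $\hat x$ is feasible, the left side is at least $\frac\alpha2\|\hat x-x^*\|_2^2$. □

### 8.2 Proofs of Theorems 3.2 and 4.1

LEMMA 8.1. *For each $i$, let $I_i\subseteq[0,1]$ be an interval containing $x_i^*$, with a uniform grid of spacing $\delta_i\le\delta$ that includes its endpoints. Suppose the values of $U_i'$ on the grid are given, rounded down to multiples of $\gamma\delta_i$. These data determine a point $\tilde x$ with $\|\tilde x-x^*\|_2\le2\sqrt N\gamma\delta/\alpha$.*

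Proof. Let $u_i$ interpolate the rounded values linearly. Then $u_i$ is nonincreasing, and $|u_i-U_i'|\le2\gamma\delta$ on $I_i$. Let $\tilde x$ maximize the sum of antiderivatives of the $u_i$ over the feasible points of $\prod_iI_i$. The two optimality conditions give $u(\tilde x)^T(x^*-\tilde x)\le0$ and $\nabla U(x^*)^T(x^*-\tilde x)\ge0$. Therefore

$$\begin{aligned}\alpha\|x^*-\tilde x\|_2^2&\le(\nabla U(\tilde x)-\nabla U(x^*))^T(x^*-\tilde x)\\&\le(\nabla U(\tilde x)-u(\tilde x))^T(x^*-\tilde x)\le2\sqrt N\gamma\delta\,\|x^*-\tilde x\|_2\qquad\square\end{aligned}$$

*Proof of theorem 3.2.* We may assume $T\ge2N$. Each user displays $\lfloor T/N\rfloor$ equally spaced points of $[0,1]$, including the endpoints. By lemma 8.1 the covering link can compute $x^*$ to within $O(1/T)$. It broadcasts $\lfloor b/N\rfloor$ bits of each coordinate. □

*Proof of theorem 4.1.* We show by induction that all windows contain the optimal rates, and that a window published at level $e$ has length at most $3n^{-e}$. This is clear at level zero. If $e=e_k\ge1$, then $k\ge\rho$. The previous $\rho-1$ packets hold tables for all users not assigned to the speaker, at levels at least $e_{k-\rho+1}=e-1$. Lemma 8.1 with $\delta=\eta_{e-1}$ gives $\|\tilde x-x^*\|_2\le n^{-e}$. So the new windows contain the optimal rates and have the stated length. Their endpoints lie in $n^{-e}\mathbb Z$ because the grids are nested. The output satisfies $0\le\hat x\le x^*$, so it is feasible, and its error is at most $3n^{-e_K}$.

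It remains to count slots and bits. A user's previous table, if there is one, is at most $\rho\le2(\rho-1)$ rounds old and so has level at least $e-2$. If there is none, then $e\le1$. In both cases the old window has length at most $3n^{2-e}$. Sensing therefore takes $O(n^3)$ slots, and each new endpoint has $O(n^2)$ possible values.

The first integer in equation 5 also has $O(n^2)$ possible values. Indeed, a previous table determines $U_i'$ on the old window to within $2n^2\gamma\eta_e$. Without a previous table, the integer is at most $Q/(\gamma\eta_1)$. Each of the at most $3mn$ remaining integers equals its predecessor or is one less, by equation 2, and so costs one bit.

Thus a round needs at most $C_0n$ bits and $C_0n^3$ slots, for an integer constant $C_0$. Take $n=\lfloor b/C_0\rfloor$ and pad all rounds to the same duration. □

### 8.3 Proof of Theorem 5.3

As in [12], we run the protocol on many values of one function while reusing the messages already sent. We draw these values from a conditional distribution, which keeps every run exactly uniform and makes the losses at successive levels add.

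By averaging, we may assume the players are deterministic. Let $X$ be a random function or tuple of functions, and let $\mathcal X$ be the set of all objects of its type. Define

$$\operatorname{def}(X\mid Y)=\log|\mathcal X|-H(X\mid Y)\ge0$$

This quantity obeys the same chain rule as the entropy $H$.

LEMMA 8.2. *Let $X$ be a random function from a finite set to $[B]$. Suppose $Y$ determines a set $V$ of at most $n$ arguments and, for each $v\in V$, a set $F_v$ of at most $f$ values. Then the number $S$ of $v\in V$ with $X(v)\in F_v$ satisfies*

$$\mathbb ES\le\operatorname{def}(X\mid Y)+n\log(1+f/B)$$

Proof. Condition on $Y$. Let $\mu$ be the law of $X$ and $\mu_0$ the uniform law. By Jensen's inequality and independence under $\mu_0$,

$$\mathbb E_\mu\big[S-\log(\mu/\mu_0)\big]\le\log\mathbb E_{\mu_0}2^S\le n\log(1+f/B)$$

Now average over $Y$. □

**Copying the functions.** For $d=0,\dots,r-1$ we construct a random tuple $\Xi_d$. It contains $t$ versions $X_k^1,\dots,X_k^t$ of each function with $k\le d$, and one version of each later function. For $u\in[t]^d$, *run $u$* is the execution of the protocol on

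$$(X_1^{u_1},\dots,X_d^{u_d},X_{d+1},\dots,X_r)$$

Let $\Pi_d$ list the first $d$ messages of all runs. It is a function of $\Xi_d$. We will ensure that the input of each run is uniformly distributed, and that

$$\Delta_d:=\operatorname{def}(\Xi_d\mid\Pi_d)\le(\ell_1+\dots+\ell_d)\,t^{d-1}\tag{9}$$

Let $\Xi_0$ be uniform. Given $\Xi_{d-1}$, write it as $(W,X_d)$. Draw $X_d^1,\dots,X_d^t$ independently from the conditional law of $X_d$ given $(W,\Pi_{d-1})$, and set $\Xi_d=(W,X_d^1,\dots,X_d^t)$.

Each triple $(W,\Pi_{d-1},X_d^a)$ has the law of $(W,\Pi_{d-1},X_d)$. Hence every new run is uniform, and every version reproduces the messages $\Pi_{d-1}$ almost surely. Player $d$ does not see $X_d$, so the $d$th message of run $u$ does not depend on $u_d$. Thus $\Pi_d$ consists of $\Pi_{d-1}$ and $\ell_dt^{d-1}$ further bits, and

$$\begin{aligned}\Delta_d&\le\operatorname{def}(W\mid\Pi_{d-1})+t\operatorname{def}(X_d\mid W,\Pi_{d-1})+\ell_dt^{d-1}\\&\le t\Delta_{d-1}+\ell_dt^{d-1}\end{aligned}$$

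This proves equation 9.

**Most runs reach different nodes.** Let $V_d$ be the set of depth-$d$ nodes reached by the runs of $\Xi_d$. In step $d$, the set $V_{d-1}$ is determined by $W$, and

$$V_d=\{(v,X_d^a(v)):v\in V_{d-1},\ a\in[t]\}$$

So $|V_d|=t|V_{d-1}|-\sum_aS_a$, where $S_a$ counts the $v\in V_{d-1}$ at which $X_d^a$ repeats the value of an earlier version. Apply lemma 8.2 to $X_d^a$ with $Y=(W,\Pi_{d-1},X_d^1,\dots,X_d^{a-1})$. Conditional independence gives $\operatorname{def}(X_d^a\mid Y)\le\Delta_{d-1}$, so

$$\mathbb ES_a\le\ell t^{d-2}+t^{d-1}\cdot2t/B$$

Summing over the versions and then over the levels yields

$$\frac{\mathbb E|V_{r-1}|}{t^{r-1}}\ge1-(r-1)\Big(\frac\ell t+\frac{2t}B\Big)\tag{10}$$

**The guesses.** Write $\Xi_{r-1}=(W,X_r)$. The pair $(W,\Pi_{r-1})$ determines the final node and the guess of every run. For each node of $V_{r-1}$, select the lexicographically first run that reaches it. By lemma 8.2, the expected number of selected runs that guess correctly is at most $\Delta_{r-1}+t^{r-1}\log(1+1/q)$.

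Let $\omega$ be the success probability of the protocol. Every run is uniform, so

$$\omega t^{r-1}\le\big(t^{r-1}-\mathbb E|V_{r-1}|\big)+\Delta_{r-1}+t^{r-1}\log(1+1/q)$$

Equations 9 and 10 now give equation 8.

For the last assertion, let $q=2$. If $\ell=0$, then $\omega=1/2$. Otherwise take $t=25r\ell$. If $B\ge1250r^2\ell$, equation 8 is at most $0.585+0.04+0.04<2/3$. □

### 8.4 The hard instances

We first find constraints under which each user's utility influences every optimal rate. Let $A_J$ consist of the rows $a_j^T$ of $A$ with $j\in J$.

LEMMA 8.3. *There are a set $J$ of links covering all users, numbers $\sigma_i\in(\alpha,\min\{\gamma,Q\})$, a rational $N\times N$ matrix $G$ with no zero entry, and a matrix $F$ such that*

$$A_JG=0,\qquad I-\Sigma G=A_J^TF\tag{11}$$

*where $\Sigma=\operatorname{diag}(\sigma)$.*

Proof. Let $J$ be minimal such that the bipartite graph on all users and the links of $J$ is connected.

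We claim that for $j\in J$, any vector $v=\sum_{l\in J}\lambda_la_l$ supported in $\mathcal S_j$ is a multiple of $a_j$. If not, choose $l\ne j$ with $\lambda_l\ne0$, as far from $j$ in the graph as possible. By minimality, deleting $l$ cuts some user $i\in\mathcal S_l$ off from $j$. Then $i\notin\mathcal S_j$, and every other link of $J$ used by $i$ is farther from $j$ than $l$ is. So $v_i=\lambda_l\ne0$, a contradiction.

Suppose the row space of $A_J$ is invariant under the coordinate projection onto a nonempty set $P$ of users. By the claim, each $\mathcal S_j$ with $j\in J$ is contained in $P$ or disjoint from it. Connectivity then forces $P=[N]$.

Let the columns of $Z$ be a rational basis of $\ker A_J$. For $\sigma>0$ define

$$G(\sigma)=Z(Z^T\Sigma Z)^{-1}Z^T$$

taking $G=0$ if the kernel is trivial. This matrix is positive semidefinite, and its kernel is the row space of $A_J$. It satisfies equation 11 for some $F$, because $Z^T(I-\Sigma G)=0$. Its entries are rational functions of $\sigma$ with

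$$\partial G_{ik}/\partial\sigma_l=-G_{il}G_{lk}$$

Fix $i$ and let $P=\{i\}\cup\{l:G_{il}\not\equiv0\}$. For $l\in P$ and $k\notin P$ we have $G_{lk}\equiv0$. This holds by definition if $l=i$, and by the derivative formula otherwise. So $G$ commutes with the projection onto $P$, its kernel is invariant, and $P=[N]$.

Thus no off-diagonal entry vanishes identically. Choose a rational $\sigma$ in the required box at which none vanishes. The diagonal entries are then nonzero too, since $G$ is positive semidefinite and $N\ge2$. □

Fix a positive integer $\nu$ such that $R=\nu G$ is an integer matrix, and let $\Lambda=\max_i\sum_l|R_{il}|$. Given integers $B_1,\dots,B_r\ge2$, define the sets of *addresses*

$$\mathcal A_d=\{w\in\mathbb Z^{d-1}:|w_k|\le\Lambda B_k\text{ for all }k<d\}$$

Give user $i$ functions $f_{i,d}:\mathcal A_d\to[B_d]$ for $d\in[r]$. They determine vectors $s_d\in[B_d]^N$ through the recursion

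$$s_{d,i}=f_{i,d}\big((Rs_1)_i,\dots,(Rs_{d-1})_i\big)\tag{12}$$

The next lemma encodes this recursion in nested perturbations of the utilities. Nested constructions of this kind appear in the two-party bounds of [10] [11].

LEMMA 8.4. *There are capacities $c$ and constants $\bar x,\theta\in(0,1)$, independent of $r$, the $B_d$ and the $f_{i,d}$, with the following property. Put $h_0=1$ and $h_d=\theta h_{d-1}/B_d$. There are utilities $U_i\in\mathcal U$, with $U_i$ determined by $f_{i,1},\dots,f_{i,r}$, for which*

$$x^*=\bar x\mathbf 1+\sum_{d=1}^rh_dRs_d\tag{13}$$

Proof. Let $\bar\sigma=\max_i\sigma_i$ and $\bar p=(Q-\bar\sigma)/(2M)$. Choose $\bar x\in(0,1)$ with $\bar\sigma(1-\bar x)<\bar p$. Set $c_j=|\mathcal S_j|\bar x$ for $j\in J$, and $c_j=|\mathcal S_j|$ otherwise. The utilities are given by $U_i(0)=0$ and

$$U_i'(x)=\bar p\,|\mathcal L_i\cap J|-\sigma_i(x-\bar x)+g_i(x-\bar x)$$

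With $g_i=0$, all inequalities in equation 2 hold strictly on $[0,1]$. They therefore hold whenever $g_i$ and $g_i'$ are uniformly small.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. For $w\in\mathcal A_d$ let $z_w=\sum_{k<d}h_kw_k$. Define

$$g_i(y)=\nu\sum_{d=1}^rh_d\sum_{w\in\mathcal A_d}f_{i,d}(w)\,\phi\Big(\frac{y-z_w}{h_{d-1}}\Big)$$

Take $\theta\le1/(8\Lambda)$. The bump at $w\in\mathcal A_d$ is flat within distance $h_{d-1}/4$ of $z_w$. The bumps at its extensions in $\mathcal A_{d+1}$ vanish outside pairwise disjoint open intervals of length $h_d$. These intervals lie in the flat part, because

$$(\Lambda B_d+\tfrac12)h_d\le2\Lambda\theta h_{d-1}\le h_{d-1}/4$$

So at any point at most one bump of each level is nonzero, and at most one bump in all has a nonzero derivative. It follows that $|g_i|\le2\nu\theta$ and $|g_i'|\le\nu\theta\|\phi'\|_\infty$. Hence $U_i\in\mathcal U$ when $\theta$ is a small enough constant.

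Let $y=\sum_dh_dRs_d$, and let $w\in\mathcal A_d$ be the address read by user $i$ in equation 12. Then

$$|y_i-z_w|\le\Lambda\sum_{k\ge d}B_kh_k\le2\Lambda\theta h_{d-1}\le h_{d-1}/4$$

So the vector $g=(g_i(y_i))_i$ equals $\nu\sum_dh_ds_d$, which means that $y=Gg$. At $x=\bar x\mathbf 1+y$, equation 11 gives

$$A_Jx=c_J,\qquad\nabla U(x)=\bar pA_J^T\mathbf 1+(I-\Sigma G)g=A_J^T(\bar p\mathbf 1+Fg)$$

For small enough $\theta$ we have $x\in(0,1)^N$ and $\bar p\mathbf 1+Fg>0$. The links outside $J$ are slack. These are the Karush-Kuhn-Tucker conditions, so $x=x^*$. □

### 8.5 Proof of Theorem 5.1

Use the instances of lemma 8.4 with $B_1=\dots=B_{r-1}=B$ and $B_r=q$, choosing all values of all $f_{i,d}$ independently and uniformly. For each of the two choices of $r,B,q$ below, we derive a contradiction from

$$\epsilon<\frac{h_r}2=\frac{\theta^r}{2qB^{r-1}}\tag{14}$$

By averaging, fix the shared random string so that the protocol succeeds with probability at least $2/3$ on these instances.

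**Extracting the game.** Let $i_1,\dots,i_r$ be any users, not necessarily distinct. Condition on all $f_{i,d}$ with $i\ne i_d$. A node $v=(v^1,\dots,v^{d-1})\in[B]^{d-1}$ determines vectors $s_1,\dots,s_{d-1}$ as follows: set $s_{k,i_k}=v^k$, and use equation 12 for the other coordinates. Let $w_d(v)\in\mathcal A_d$ be the resulting address of user $i_d$.

The map $w_d$ is injective. If two nodes first differ in position $k$, their vectors $s_k$ differ only in coordinate $i_k$. Their values of $(Rs_k)_{i_d}$ then differ, because $R_{i_di_k}\ne0$.

Define $X_d(v)=f_{i_d,d}(w_d(v))$, and condition also on the values of $f_{i_d,d}$ outside the range of $w_d$. The $X_d$ are then independent and uniform, and the values read along their path are $s_{1,i_1},\dots,s_{r,i_r}$. In the resulting game:

- Player $d$ knows every utility except $U_{i_d}$.
- Player $r$ knows every term of equation 13 except $s_{r,i_r}$.

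Given the complete list of packets, player $r$ can compute the output of some user other than $i_r$. Different values of $s_{r,i_r}$ give that user optimal rates at least $h_r$ apart. So under equation 14, player $r$ guesses correctly whenever the protocol succeeds and the list is known.

**Simulating the triggers.** Call $\{i\}$ the *view* of user $i$, and $\mathcal S_j$ the view of link $j$. Every view lies in some $\mathcal S_j$, so the union of any $\rho-1$ views misses a user.

Order packets by slot and then by sender. Given an initial list of packets, an agent's *proposal* is the first later packet it would send if no other packet were added, or "none". Decision rules are extended arbitrarily to histories that cannot occur. A proposal is described by $\beta$ bits.

A user's rates depend only on its utility and on past packets. Hence a proposal depends only on the list and on the utilities in the agent's view. The true next packet is the earliest proposal, because the true execution agrees with each hypothetical one up to that packet.

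**Proof of equation 6.** Set $r=e_K+1=\lceil K/(\rho-1)\rceil$ and

$$\omega=\tfrac23(N+M+1)^{-K},\quad q=\lceil6/\omega\rceil,\quad t=\lceil3rK\beta/\omega\rceil,\quad B=\lceil6rt/\omega\rceil$$

There are at most $(N+M+1)^K$ possible sequences of senders. So for some sequence, the event that it occurs and the protocol succeeds has probability at least $\omega$. Split this sequence into $r$ consecutive groups, possibly empty, of at most $\rho-1$ senders each. Choose $i_d$ outside all views in group $d$. Extract the game, fixing the conditioned values so that the event still has probability at least $\omega$.

Player $d<r$ computes and announces the successive proposals of the senders in group $d$, appending each to the list. Player $r$ computes those of the last group privately. On the event above, this produces the true list of packets. The players therefore win with probability at least $\omega$, using at most $K\beta$ bits.

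But the first term of equation 8 is less than $\omega/3$, and the other two are at most $\omega/3$. So equation 14 is false. Since $r\le K$, $q\le C_1^K$ and $B\le C_1^K\beta$ for a constant $C_1$, equation 6 follows.

**Proof of equation 7.** Set

$$r=NK+1,\quad q=2,\quad\ell=(N+M)K\beta,\quad B=1250r^2\ell$$

Let $i_1,i_2,\dots$ cycle through the users. Extract the game, fixing the conditioned values so that the protocol still succeeds with probability at least $2/3$. Since $\rho\ge2$, each agent can be assigned a user outside its view.

Each block of $N$ consecutive players determines one packet. Within the block, player $d$ announces the current proposals of all agents assigned to $i_d$. The earliest proposal, if there is one, is then appended to the list. After $K$ blocks player $r$ knows the complete list.

The players thus win with probability at least $2/3$ using $\ell=B/(1250r^2)$ bits, which contradicts theorem 5.3. Hence

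$$\epsilon\ge\frac{\theta^{NK+1}}{4B^{NK}}$$

Since $B=O(K^3\beta)$, this gives equation 7. □
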